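# Exact Updates of Finite Ensembles: A Characterization for Data Assimilation with Gaussian Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative filters such as DAISI pass information from past observations to the present only through their ensemble members. They are biased, and it is natural to look for a correction. We determine when one exists, for an arbitrary signal process observed in nondegenerate Gaussian noise. Give an update finitely many independent, exact forecast trajectories and a window of recent observations. We prove that it can estimate the filtering mean of the observed signal without bias if and only if the older observations enter that mean linearly, with a constant gain. In that case a single member suffices to sample the whole posterior exactly. The criterion admits non-Gaussian models. It fails at all late times for analytic deterministic dynamics with a compactly supported initial law and a non-constant, analytically observed signal. For bounded signals that violate it, every bounded update with $J$ members has relative bias at least $\exp(-CJ\kappa^{-4})$, where $\kappa$ is a normalized posterior cross-covariance and $C$ is an absolute constant. This bound is uniform in time for stationary K-processes whenever the older observations improve the optimal estimate.

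## 1 Introduction

A filter must remember what earlier observations have revealed about a hidden state. Ensemble methods for data assimilation (DA) store this information in samples. Each cycle advances the samples, modifies them using new data, and discards old data.

Generative models make the modification step very flexible. DAISI (Andrae et al., 2026) maps each forecast member into the latent space of a stationary prior and regenerates it under guidance. FlowDAS (Chen et al., 2025) guides a learned forecast, and DAWIS (Wikingsson et al., 2026) inverts and regenerates a window of states. None of these methods weights its members or lets them interact. Andrae et al. explain why DAISI can miss the filtering distribution even under perfect guidance, and leave its debiasing open.

Could a better inversion, a better prior, or an interaction between members remove the bias? The nonlinearity of Bayes' rule does not settle this. The update may be designed for one known model, and it only has to handle the forecasts that this model produces. For a linear Gaussian model, the perturbed-observation update with a precomputed gain is exact with one member. The problem is to find all models for which something similar is possible.

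### 1.1 Contributions

We solve this problem for Gaussian observation noise and independent, exact forecast members.

1. **A characterization.** A finite ensemble admits an unbiased update exactly when a posterior cross-covariance does not depend on the data. An explicit one-member algorithm is then exact (Theorem 3.1). No Markov, moment or regularity assumption is placed on the signal.
2. **Rigidity.** Consider updates that see only the newest observation. Bounded signals must then be independent of their past. Fully observed, nondegenerate models with additive Gaussian model noise must be affine. Unbiasedness at all sensor noise levels requires the signal to split into Gaussian coordinates and coordinates that are independent over time (Corollaries 3.2–3.4).
3. **Lower bounds.** For bounded signals we bound the bias from below independently of the dimension. Under stationarity, a mixing condition and the assumption that old data help, the bound is uniform in time (Theorems 3.5 and 3.6).

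## 2 Preliminaries

### 2.1 Data Assimilation

Let $(x_n)_{n\ge0}$ be any process in a standard Borel space, observed through
$$
y_n=s_n+\nu_n,\qquad s_n=\mathcal H_n(x_n)\in\mathbb R^m,\qquad n\ge1. \tag{1}
$$
The maps $\mathcal H_n$ are measurable, and the $\nu_n$ are i.i.d. $\mathcal N(0,I)$ and independent of the states. Other positive definite noise covariances reduce to this case by whitening. We call $s_n$ the *signal*.

Bayes' formula defines all posteriors for every data record. We write $\pi_n=\mathrm{Law}(x_n\mid y_{1:n})$ and $\bar s_n=\mathbb E[s_n\mid y_{1:n}]$. All posterior moments of $s_{1:n}$ are finite, because the likelihood has Gaussian decay.

Fix a window length $1\le W<n$ and split the data as $w=y_{1:n}=(\theta,r,y)$, where
$$
\theta=y_{1:n-W},\qquad r=y_{n-W+1:n-1},\qquad y=y_n .
$$
Thus $\theta$ is the old data and $(r,y)$ is the window, with $r$ empty when $W=1$. Put $U=s_{1:n-W}$ and $V=s_n$.

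### 2.2 Finite-Ensemble Updates

A **$(J,W)$-update** is a Markov kernel whose inputs are $J$ trajectories and the window $(r,y)$. It may depend arbitrarily on $n$ and on the model. We always run it on $J$ independent draws from the exact forecast $\mathrm{Law}(x_{0:n}\mid y_{1:n-1})$.

The update is **unbiased** if, for almost every data record, its output is an integrable vector with mean $\bar s_n$. This is a weak requirement: any update that returns a sample from $\pi_n$ gives an unbiased one after applying $\mathcal H_n$.

One cycle of DAISI is a $(1,1)$-update, whatever its prior, guidance and hyperparameters. Members that evolve separately count as $J=1$, however many are run. Windowed methods have $W>1$. Ensemble Kalman and importance-resampling steps have $J>1$.

## 3 Method

The following update plays a special role. It is parameterized by a matrix $B$.

> **Algorithm 1: Shift and regenerate**
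>
> **In:** one forecast trajectory $\hat x_{0:n}$, with signals $\hat U,\hat V$, and the window $(r,y)$.
>
> 1. Simulate an observation $y'=\hat V+\nu'$, with $\nu'\sim\mathcal N(0,I)$.
> 2. Shift the old signal: $U'=\hat U+B^\top(y-y')$.
> 3. Draw $x'_{0:n}$ from the prior trajectory law conditioned on $U=U'$ and tilted by the likelihood of $(r,y)$.
>
> **Out:** $x'_{0:n}$.

Steps 1 and 2 are a perturbed-observation Kalman smoother with a fixed gain (Burgers et al., 1998; Evensen & van Leeuwen, 2000). Step 3 is guided sampling from a prior that does not depend on the data. If this update fails for every $B$, then so does every other finite-ensemble update.

### 3.1 Which models admit an exact update?

**Theorem 3.1.** *For model (1) and $1\le W<n$, the following are equivalent.*

- **(a)** *For some finite $J$ there is an unbiased $(J,W)$-update.*
- **(b)** *$\mathrm{Cov}(s_n,s_{1:n-W}\mid y_{1:n})$ is a constant matrix $B$. Equivalently, for some function $\gamma$,*
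$$
\bar s_n=B\,y_{1:n-W}+\gamma(y_{n-W+1:n}).
$$
- **(c)** *For some $B$, Algorithm 1 returns an exact sample from $\mathrm{Law}(x_{0:n}\mid y_{1:n})$ for every data record.*

The proof, in Appendix A, treats the observations as complex variables. The mean of any update can have poles only where the forecast's normalizing constant vanishes, and these points do not depend on the new observation. The true mean has poles at those zeros of the posterior's normalizing constant that move with the new observation. Unbiasedness therefore freezes the zeros, and Hadamard's factorization theorem determines the remaining factor.

The next three corollaries are proved in Appendix B.

**Corollary 3.2 (Bounded or nonnegative signals).** *Suppose the support of $s_n$ contains no affine line. Then (a) holds if and only if $s_n$ and $s_{1:n-W}$ are conditionally independent given $y_{n-W+1:n-1}$. In this case $B=0$.*

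For such signals, an unbiased update exists only when $\bar s_n$ can be computed from the window without any ensemble. For $W=1$, the signal must be independent of its past.

**Corollary 3.3 (Full observations).** *Let $n\ge2$ and $x_n=\mathcal F(x_{n-1})+\omega_n$ in $\mathbb R^m$, where $\omega_n\sim\mathcal N(0,Q)$ is independent of the past and $Q\succeq0$. Let the observation operator be a fixed invertible linear map. Assume that $\mathcal F(x_{n-1})$ is not concentrated on an affine hyperplane. If (a) holds with $W=1$, then $\mathcal F$ agrees almost surely with an affine map and $\pi_{n-1}$ is Gaussian.*

Zero-shot methods are meant to work across observation models. Merely varying the noise levels is already restrictive.

**Corollary 3.4 (All noise levels).** *Fix a horizon $N$ and give each scalar coordinate of $y_{1:N}$ its own positive noise variance. The following are equivalent.*

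- *Condition (a) holds with $W=1$ for all $2\le n\le N$ and all variances. The update and $J$ may depend on both.*
- *The coordinates of $s_{1:N}$ split into two independent groups. The first is jointly Gaussian. In the second, the blocks belonging to different times are mutually independent.*

### 3.2 How large is the bias otherwise?

For the rest of Section 3, assume that all signal coordinates lie in $[-R,R]$, with $R\ge1$. Define
$$
\kappa_n=R^{-2}\max_{a,b}\ \mathbb E\big|\mathrm{Cov}(V_a,U_b\mid y_{1:n})\big|\in[0,1], \tag{2}
$$
where $a,b$ range over scalar coordinates. By Corollary 3.2, an unbiased update exists exactly when $\kappa_n=0$.

**Theorem 3.5.** *Suppose $\kappa_n>0$, and let $a$ attain the maximum in (2). Every $(J,W)$-update with output $\tilde s\in[-R,R]^m$ satisfies*
$$
R^{-1}\,\mathbb E\big|\mathbb E[\tilde s_a\mid y_{1:n}]-\bar s_{n,a}\big|\ \ge\ \beta_n:=\exp(-CJ\kappa_n^{-4}),
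$$
*where $C$ is an absolute constant.*

A stationary process is a *K-process* if its shift is a Kolmogorov automorphism. Examples include processes with trivial past tail, and observables of a mixing Axiom A attractor under its SRB measure (Bowen, 1975). For a stationary signal, let $\mathcal E_k$ be the minimum mean squared error for estimating $s_n$ from the last $k$ observations.

**Theorem 3.6.** *Let $(s_n)_{n\in\mathbb Z}$ be a bounded stationary K-process. If $\lim_k\mathcal E_k<\mathcal E_W$, then $\liminf_n\kappa_n>0$.*

The last hypothesis says that data outside the window are of some use. Both theorems are proved in Appendix C.

These bounds transfer to cycled filters. Consider a filter started independently of the truth. At time $n$ it holds $J$ trajectory segments $x_{k_n:n}$, for a prescribed $k_n\le n$, drawn from a kernel of the previous ensemble and the window. Let $e_n$ be the expected total variation distance between the ensemble's law given the data and $\mathrm{Law}(x_{k_n:n}\mid y_{1:n})^{\otimes J}$. For DAISI, take $J=1$ and $k_n=n$. Let $h$ be the $a$-th coordinate of $\mathcal H_n$, clipped to $[-R,R]$.

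**Corollary 3.7.** *If $\kappa_n>0$, then $e_{n-1}+e_n\ge\beta_n/2$.*

*Suppose also that $J=1$ and members are single Euclidean states. If $h$ and its expectation after one cycle are $L$-Lipschitz functions of the state, uniformly in the window, then the expected Wasserstein-1 errors at times $n-1$ and $n$ sum to at least $R\beta_n/L$.*

*Proof.* Apply Theorem 3.5 to $h$ of the first output member. Replacing exact inputs by the actual ones changes its conditional mean by at most $2Re_{n-1}$ in $L^1$. The resulting mean is within $2Re_n$ of $\bar s_{n,a}$. For the second statement, bound the same two differences using the Lipschitz constants. ∎

### 3.3 Complexity Analysis

Small biases accumulate over many degrees of freedom.

**Corollary 3.8.** *Take $p$ independent copies of a bounded model with $\kappa_n>0$. For any $(J,W)$-update of the product model, including updates that couple the copies, the expected total variation distance from its output law to the filtering distribution is at least*
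$$
1-3\exp(-p\beta_n^2/32).
$$

The proof is in Appendix C.4. For $J=1$ the error tends to one exponentially fast in $p$. For a fixed component model, keeping it below $1/2$ requires $J=\Omega(\log p)$.

Both this order and the exponential dependence on $J$ in Theorem 3.5 are attained. Take a finite-state Markov chain whose transition probabilities are all at least $p_0>0$. Rejection sampling accepts each forecast member with probability at least $p_0$. Its total variation error is at most $(1-p_0)^J$ for one copy, and at most $p(1-p_0)^J$ when it is applied separately to $p$ copies.

### 3.4 Related Works

Jorgensen & Marzouk (2025) characterize the joint laws for which the mean-field ensemble Kalman update is exact, and study other affine maps. Their condition is that the state is a linear function of the observation plus an independent term; see also Spantini et al. (2022). The correctness of step 2 of Algorithm 1 is an instance of that principle. Our contribution is necessity for arbitrary nonlinear, randomized updates with any finite number of members.

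Cui & Liu (2025) construct high-order debiasing schemes for conditional sampling. They also note that exactness over all Bernoulli priors is impossible, since a polynomial in the prior cannot equal the rational Bayes map. Our argument develops this obstruction for a fixed model, where the forecasts may form a very thin family and exactness is sometimes possible. Analytic continuation is also used to study simulation from samples by Nacu & Peres (2005).

Characterizing Gaussian structure through entire functions goes back to Cramér (1936). Diaconis & Ylvisaker (1979) characterize conjugate priors by a linear posterior mean. They assume linearity, whereas we derive it, and only in the old data. The theory of finite-dimensional filters (Sawitzki, 1981) concerns deterministic sufficient statistics and has a different answer. Every finite-state chain has such a filter, yet Corollary 3.2 applies to it.

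## 4 Examples

### 4.1 Lorenz '63 and Other Analytic Systems

**Proposition 4.1.** *Let $x_n=\mathcal F(x_{n-1})$ and $s_n=\mathcal H(x_n)$, with $\mathcal F,\mathcal H$ real analytic on $\mathbb R^d$ and $x_0$ compactly supported. There is a $k$ such that, whenever $n-W\ge k$ and $s_n$ is not almost surely constant, no $(J,W)$-update is unbiased for any $J$.*

*If the signal is also a non-constant stationary K-process, then $\liminf_n\kappa_n>0$ for every $W$.*

*Proof.* Let $\mathcal B$ be a closed ball containing the support of $x_0$. The ring of germs of real analytic functions along a compact semianalytic set is Noetherian (Frisch, 1967). Hence the ideal generated along $\mathcal B\times\mathcal B$ by the coordinates of
$$
\mathcal H(\mathcal F^j x)-\mathcal H(\mathcal F^jx'),\qquad j\ge1,
$$
is generated by those with $j\le k$, for some $k$. Every $s_n$ is therefore a function of $s_{1:k}$, continuous by compactness.

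If (a) holds and $n-W\ge k$, Corollary 3.2 makes $s_n$ independent of itself under a law equivalent to the prior. So it is constant.

In the stationary case, $\mathcal E_n=\mathcal E_W$ would give (b) with $B=0$. This is impossible for large $n$, so Theorem 3.6 applies. ∎

The first statement covers the Lorenz '63 flow and its Runge–Kutta discretization, with linear, squared or arctangent sensors. Under its assumptions, no choice of prior, guidance or hyperparameters makes DAISI exact at two consecutive late times.

### 4.2 An Exactly Solvable Non-Gaussian Model

Condition (b) cannot be replaced by Gaussianity. We give an example whose observations form an auto-model in the sense of Besag (1974).

Let $g(y)=e^{-y^2/4}\cosh y$. The symmetric kernel $\sqrt{g(y)}\,e^{yy'/5}\sqrt{g(y')}$ is positive and square integrable, so it has a positive leading eigenfunction $\sqrt g\,\psi$. Thus
$$
\lambda\psi(y)=\int e^{yy'/5}g(y')\psi(y')\,dy'
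$$
for some $\lambda>0$. The stationary Markov chain with transition density $e^{yy'/5}g(y')\psi(y')/(\lambda\psi(y))$ has joint density
$$
p(y_{1:n})\propto\psi(y_1)\psi(y_n)\prod_{k=1}^n g(y_k)\prod_{k=1}^{n-1}e^{y_ky_{k+1}/5}. \tag{3}
$$

Both $\psi$ and $\cosh$ are Laplace transforms of positive measures. Hence (3) is a mixture of Gaussians with a common precision matrix, whose eigenvalues lie in $[1/10,9/10]$. Their covariance exceeds $I$, so (3) is a probability law convolved with $\mathcal N(0,I)$. Uniqueness of deconvolution makes these laws consistent and stationary. They define a signal, which we take as the state.

The factors $\cosh y_k$ show that this signal is not Gaussian. Tweedie's formula $\bar s_n=y_n+\partial_{y_n}\log p$ gives $\bar s_n=y_{n-1}/5+\gamma(y_n)$ for $n\ge2$. Algorithm 1 is therefore exact with $W=1$ and $B\ne0$.

## 5 Conclusions

Under Gaussian observation noise, finitely many independent forecast members permit an unbiased update only when a fixed Kalman shift of one member, followed by conditional sampling, is already exact. For bounded signals, this happens only when the old observations do not affect the filtering mean. Otherwise, improvements to the generative model can reduce the bias but cannot remove it.

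## 6 Limitations & Future Work

The results concern ensembles intended to be independent, unweighted posterior samples. For windowed methods, exactness refers to the whole segment that a member carries. Persistent weights, auxiliary memory, dependent ensembles with exact marginals, and an unbounded random number of members lie outside the theorems. These are the natural places to look for exact corrections.

We make no claim about the cost of step 3 of Algorithm 1. The constant in Theorem 3.5 is large and the power of $\kappa_n$ is not optimized, so the bound does not predict the size of observed errors. A characterization for non-Gaussian observation noise remains open.

## A Proof of the Characterization

### A.1 Normalizing Constants

Define
$$
Z(w)=\mathbb E\exp\big(w\cdot s_{1:n}-\tfrac12|s_{1:n}|^2\big),
$$
and let $D(\theta,r)$ be the same function at time $n-1$. Both are entire and positive at real points. Completing the square gives $|Z(w)|\le e^{|\mathrm{Re}\,w|^2/2}$, so $Z$ has order at most two along every complex line. Since $\log Z$ is also convex at real points,
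$$
|\log Z(w)|\le C_Z(1+|w|^2)\qquad\text{for real }w. \tag{4}
$$

Differentiation gives
$$
\bar s_n=\nabla_y\log Z,\qquad \mathrm{Cov}(V,U\mid w)=\nabla_y\nabla_\theta\log Z .
$$
The two forms of (b) are thus equivalent to each other and to
$$
q_r(\theta,y):=\log\frac{Z(\theta,r,y)\,Z(0,r,0)}{Z(\theta,r,0)\,Z(0,r,y)}=y\cdot B\theta. \tag{5}
$$

Call $\psi:\mathbb R\to\mathbb R$ a *log-quotient* if $\psi=\log(f_1/f_0)$, where $f_0,f_1$ are entire, of order at most two, and positive on $\mathbb R$. The function $q$ is a log-quotient along every real line in $(\theta,r,y)$.

**Lemma A.1.**

1. *A log-quotient that extends meromorphically to $\mathbb C$ is a polynomial of degree at most two.*
2. *If $\zeta c_1+\zeta^2c_2$ is a log-quotient for every real $\zeta$, then the functions $c_1,c_2$ are polynomials.*

*Proof.* The derivative $f_1'/f_1-f_0'/f_0$ of a log-quotient is meromorphic. Its residue at a point is the difference of the orders of vanishing of $f_1$ and $f_0$ there. If all residues vanish, the two functions have the same zeros with multiplicity. Hadamard's theorem then gives $f_1/f_0=e^P$ with $\deg P\le2$.

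In part 1, the residues vanish because they belong to the derivative of a meromorphic function.

In part 2, taking $\zeta=\pm1$ shows that $c_1',c_2'$ extend meromorphically. At each point, $\zeta\,\mathrm{Res}\,c_1'+\zeta^2\,\mathrm{Res}\,c_2'$ is an integer for all real $\zeta$, so it is zero. Hence $\pm c_1+c_2$ are polynomials. ∎

### A.2 Necessity: (a) implies (b)

**Step 1: an entire numerator.** The forecast law has the form $e^{\theta\cdot U}\mu_r/D(\theta,r)$, where the finite measure $\mu_r$ does not depend on $\theta$. Let $\phi$ be the mean of the update given its inputs, set to zero where it is undefined. By Fubini's theorem, for almost every $(r,y)$ we have
$$
D(\theta,r)^J\,\nabla_y\log Z(\theta,r,y)=\int\phi\;e^{\theta\cdot\sum_jU^{(j)}}\,d\mu_r^{\otimes J} \tag{6}
$$
for almost every $\theta$, with absolute convergence.

The set of $\theta$ for which the integral converges absolutely is convex and has full measure, so it is the whole space. The right side is therefore entire in $\theta$. By continuity, (6) holds for all real $\theta$.

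Fix an $r$ for which this is true for almost every $y$, and fix a real vector $e$. Put
$$
f(\zeta,y)=Z(\zeta e,r,y),\qquad A(\zeta,y)=D(\zeta e,r)^J\,\frac{\nabla_yf(\zeta,y)}{f(\zeta,y)} .
$$
For a dense set of $y$, the function $A(\cdot,y)$ has an entire extension. We claim that this holds for all real $y$, and that the extension is jointly continuous.

Given $y_0$, choose an arbitrarily large circle centered at zero on which $f(\cdot,y_0)$ does not vanish. The same is true for $y$ near $y_0$. The Cauchy integral of $A(\cdot,y)$ over this circle is holomorphic inside and jointly continuous in $(\zeta,y)$. It equals $A$ on the real diameter for a dense set of $y$, and hence for all $y$ near $y_0$. This proves the claim.

**Step 2: bilinearity.** Integrating along the segment from $0$ to $y$ gives, for real $\zeta$,
$$
\log\frac{f(\zeta,y)}{f(\zeta,0)}=D(\zeta e,r)^{-J}\int_0^1y\cdot A(\zeta,ty)\,dt .
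$$
The right side is meromorphic on $\mathbb C$. By Lemma A.1(1), $q_r(\zeta e,y)$ is a polynomial of degree at most two in $\zeta$. It vanishes at zero, so for any real vector $e'$,
$$
q_r(\zeta e,ve')=\zeta c_1(v)+\zeta^2c_2(v).
$$
By Lemma A.1(2), this is a polynomial in $(\zeta,v)$. By (4), its total degree is at most two. It vanishes on both axes, so it is a multiple of $\zeta v$. Consequently
$$
q_r(\theta,y)=y\cdot B(r)\theta,\qquad B(r)=\nabla_y\nabla_\theta\log Z(0,r,0).
$$
Continuity extends this identity from almost every $r$ to every $r$.

**Step 3: the gain is constant.** Fix $r,e,e'$ and set $c(t)=e'\cdot B(tr)e$. For each real $\zeta$, the function $\zeta c(t)=q_{tr}(\zeta e,e')$ is a log-quotient in $t$. So $c$ is a polynomial. By (4),
$$
\zeta^2|c(t)|=|q_{tr}(\zeta e,\zeta e')|\le C'(1+\zeta^2+t^2).
$$
Letting $\zeta\to\infty$ shows that $c$ is bounded, hence constant. Thus $B(r)=B(0)$, which proves (5). ∎

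### A.3 Sufficiency: (b) implies (c) implies (a)

Given $y'$, the trajectory $\hat x_{0:n}$ in Algorithm 1 has the posterior law for the data $(\theta,r,y')$. By (5),
$$
\mathbb E\big[e^{u\cdot\hat U}\mid y'\big]=\frac{Z(\theta+u,r,y')}{Z(\theta,r,y')}=e^{y'\cdot Bu}\,\frac{Z(\theta+u,r,0)}{Z(\theta,r,0)} .
$$
Adding $B^\top(y-y')$ to $\hat U$ replaces $y'$ by $y$ in this formula. So $U'$ has the law of $U$ given $(\theta,r,y)$.

The likelihood of $\theta$ depends on the trajectory only through $U$. Step 3 therefore samples the posterior conditional law of the trajectory given $U=U'$. This proves (c). Returning $\mathcal H_n(x_n')$ gives (a) with $J=1$. ∎

## B Proofs of the Rigidity Results

### B.1 Corollary 3.2

Assume (5). Comparing Laplace transforms shows that the law of $V$ given $(\theta,r,y)$ is the translate by $B\theta$ of its law given $(0,r,y)$. Both laws are equivalent to the prior law of $V$. Its support is thus invariant under translation by the range of $B$. Since the support contains no line, $B=0$.

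With $B=0$, equation (5) says that the Laplace transform of
$$
e^{-|U|^2/2-|V|^2/2}\,\mathrm{Law}(U,V\mid r)
$$
factorizes. This is equivalent to conditional independence of $U$ and $V$, which gives both directions. ∎

### B.2 Corollary 3.3

Change state coordinates so that the observation operator is the identity. Fix $y_{1:n-2}$, and work under the posterior with $y_{n-1}=y_n=0$. Let $\rho$ be the resulting law of $x_{n-1}$. Given $x_{n-1}=x$, the state $x_n$ is Gaussian with constant covariance and mean $G(x)=(I+Q)^{-1}\mathcal F(x)$.

Let $B_1$ be the block of $B$ belonging to time $n-1$, and put $c(u)=\int e^{u\cdot G}d\rho$. Dividing the Gaussian factor out of (5) gives
$$
\int e^{t\cdot x+u\cdot G(x)}\rho(dx)=c(u)\,e^{u\cdot B_1t}\int e^{t\cdot x}\rho(dx).
$$
Hence $e^{u\cdot G}\rho/c(u)$ is the translate of $\rho$ by $B_1^\top u$.

If $B_1^\top u=0$, then $u\cdot G$ is almost surely constant, so $u=0$ by assumption. Thus $B_1$ is invertible. The measure $\rho$ is then equivalent to all its translates, and therefore to Lebesgue measure.

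Composing two translations gives, for all $u,v$ and almost every $x$,
$$
v\cdot\big(G(x)-G(x-B_1^\top u)\big)=\log c(u+v)-\log c(u)-\log c(v). \tag{7}
$$
So for each $z$, the increment $G(x+z)-G(x)$ equals a constant $\Gamma(z)$ almost everywhere. The map $\Gamma$ is additive, and it is continuous by (7), so it is linear. By Fubini's theorem, $G-\Gamma$ is almost everywhere constant. Hence $G$ and $\mathcal F$ are affine, and $\Gamma$ is invertible by the hyperplane assumption.

Both sides of (7) are now bilinear in $(u,v)$, so $\log c$ is quadratic. Thus $G(x_{n-1})$ is Gaussian, and so is $\rho$. For every value of $y_{n-1}$, the density of $\pi_{n-1}$ with respect to $\rho$ is the exponential of a quadratic. So $\pi_{n-1}$ is Gaussian. ∎

### B.3 Corollary 3.4

Fix $n$. Let $\Lambda(t,w)$ be the log-density of $y_{1:n}$ when the vector of noise variances is $t$. It is real analytic in $(t,w)$. Subscripts denote derivatives in the scalar coordinates of $w$.

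Call a pair $(a,b)$ *flat* if $\Lambda_{ab}(t,\cdot)$ is constant for every $t$. For $a\ne b$, the posterior covariance of the corresponding signals is $t_at_b\Lambda_{ab}$. By Theorem 3.1, condition (a) holds for all variances exactly when every pair with one coordinate at time $n$ and the other earlier is flat. The stated splitting clearly implies this.

For the converse, the heat equation gives $\partial_{t_c}\Lambda=(\Lambda_{cc}+\Lambda_c^2)/2$, and so
$$
\partial_{t_c}\Lambda_{ab}=\tfrac12\Lambda_{abcc}+\Lambda_c\Lambda_{abc}+\Lambda_{ac}\Lambda_{bc}.
$$
If $(a,b)$ is flat, it follows that $\Lambda_{ac}\Lambda_{bc}$ is independent of $w$ for every $c$.

Suppose in addition that $\Lambda_{ab}\not\equiv0$. By analyticity it is nonzero for a dense set of $t$. Taking $c=a$ and using continuity shows that $(a,a)$ is flat. Applying the same identity to $(a,a)$ shows that $\Lambda_{ac}^2$, and hence $\Lambda_{ac}$, is independent of $w$ for every $c$.

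Let $\mathcal G$ be the set of $a$ such that $(a,c)$ is flat for all $c$. We have shown that a flat pair with $\Lambda_{ab}\not\equiv0$ has both coordinates in $\mathcal G$. The density therefore factorizes over three groups: $\mathcal G$, the other coordinates at time $n$, and the other earlier coordinates. The first factor is Gaussian.

Dividing by the characteristic function of the noise transfers these properties to the signal. By induction on $n$, the third group is a subvector of a vector with the required splitting, so it inherits one. Adding its Gaussian part to $\mathcal G$ completes the induction. ∎

## C Proofs of the Lower Bounds

### C.1 A Quantitative Form of the Zero Argument

Let $\mathcal L$ be the class of functions $f(\zeta)=\int e^{\zeta u}\lambda(du)$, with $\lambda$ a probability measure on $[-1,1]$. In C.1 and C.2, $C$ denotes absolute constants that may change from line to line. Each $f\in\mathcal L$ has the following properties.

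- **(F1)** We have $f(0)=1$ and $|f(\zeta)|\le e^{|\zeta|}$. There are no zeros with $|\mathrm{Im}\,\zeta|<\pi/2$, since $\mathrm{Re}\,f>0$ there.
- **(F2)** There are at most $3t$ zeros in $|\zeta|\le t$, by Jensen's formula at radius $et$.
- **(F3)** We have $(\log f)''(\zeta)=-\sum_z(\zeta-z)^{-2}$, summed over the zeros, by Hadamard's theorem.
- **(F4)** If $T\ge1$, $|\zeta|\le2T$, and $\zeta$ is at distance at least $\varrho$ from all zeros, where $0<\varrho\le1$, then $|f(\zeta)|\ge e^{-16T}(\varrho/4T)^{12T}$.

To check (F4), write $f=\tilde f\prod_{|z|\le4T}(1-\zeta/z)$. Each factor has modulus at least one on $|\zeta|=8T$, so $|\tilde f|\le e^{8T}$ inside this circle. Harnack's inequality for $8T-\log|\tilde f|$ on $|\zeta|<4T$ gives $|\tilde f|\ge e^{-16T}$ on $|\zeta|\le2T$. Finally, each of the at most $12T$ factors has modulus at least $\varrho/4T$ at $\zeta$.

**Lemma C.1.** *Let $f_0,f_1,f_2\in\mathcal L$, let $J\ge1$ be an integer, and let $0<\kappa\le1$. Suppose $G=\log(f_1/f_0)$ satisfies $|G|\le\kappa$ on $\mathbb R$ and $|G'(0)|\ge\kappa^2/32$. If $N$ is entire with $|N(\zeta)|\le e^{J|\zeta|}$, then*
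$$
\delta:=\int_{-1}^1\big|G-N/f_2^J\big|\ \ge\ \exp(-CJ\kappa^{-4}).
$$

*Proof.* Set $M=N/f_2^J$ and $T=2^{20}\kappa^{-3}$. We derive a contradiction from
$$
\delta\le\exp(-C_0JT\log^2T) \tag{8}
$$
for a sufficiently large absolute constant $C_0$. This suffices, since $T\log^2T\le C\kappa^{-4}$.

**Smallness on an interval.** On $[-1,1]$ we have $|(G-M)''|\le e^{CJ}$, by Cauchy's estimates and $f_i\ge e^{-1}$. Comparing the averages of $G-M$ over two adjacent intervals of length $\ell\le1/2$ gives
$$
|(G-M)'|\le\delta/\ell^2+2\ell e^{CJ}.
$$
Optimizing in $\ell$ bounds the right side by $e^{CJ}\delta^{1/3}$. The function
$$
\Psi=f_0f_1f_2^{J+1}(G'-M')=f_2^{J+1}(f_1'f_0-f_0'f_1)-f_0f_1(N'f_2-JNf_2')
$$
is entire. It satisfies $|\Psi(\zeta)|\le e^{CJ(1+|\zeta|)}$ everywhere and $|\Psi|\le e^{CJ}\delta^{1/3}$ on $[-1,1]$.

**Smallness on a disc.** Let $P$ be the Taylor polynomial of $\Psi$ of degree $L-1$. Cauchy's estimates at radius $10T$ bound $|\Psi-P|$ by $e^{CJT}(10T)^{-L}$ on $[-1,1]$, and by $e^{CJT}5^{-L}$ on $|\zeta|\le2T$. Bernstein's growth inequality gives $|P(\zeta)|\le(2|\zeta|+1)^L\max_{[-1,1]}|P|$. Hence
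$$
\max_{|\zeta|\le2T}|\Psi|\le e^{CJT}\big(2^{-L}+(5T)^L\delta^{1/3}\big). \tag{9}
$$

**Matching the zeros.** The product $f_0f_1f_2$ has at most $36T$ zeros in $|\zeta|\le4T$. Choose a square grid of mesh $T^{-2}$ whose lines stay at distance at least $1/(100T^3)$ from them. This is possible because the forbidden offsets in each direction have measure at most $0.72\,T^{-2}$.

By (F4), $|f_0f_1f_2^{J+1}|\ge e^{-CJT\log T}$ on the grid lines within $|\zeta|\le2T$. Take $L=\lceil C_1JT\log T\rceil$ with $C_1$ large, and then take $C_0$ large. By (8) and (9), $|G'-M'|\le1$ on these lines.

Consider a grid square that meets $|\zeta|\le T$. Its perimeter is at most one. The integral of $M'$ around it is zero. The integral of $G'=f_1'/f_1-f_0'/f_0$ is $2\pi i$ times the difference between the numbers of zeros of $f_1$ and $f_0$ inside. Since $1<2\pi$, these numbers are equal.

**Conclusion.** Pair the zeros within each such square, and apply (F3) at a real $x$ with $|x|\le T/2$. There are at most $6T$ pairs. The zeros in a pair are within $2T^{-2}$ of each other, in a square at distance at least one from $\mathbb R$. So the pairs contribute at most $24/T$ to $|G''(x)|$.

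The unpaired zeros have modulus greater than $T$. By (F2), those of each function contribute at most $\sum_{|z|>T}4|z|^{-2}\le24/T$. Thus $|G''|\le72/T$ on $[-T/2,T/2]$.

Since $G(0)=0$, Taylor's formula at $x=128/\kappa\le T/2$ gives
$$
|G'(0)|\le\frac\kappa x+\frac{36x}T\le\frac{\kappa^2}{64},
$$
a contradiction. ∎

### C.2 Proof of Theorem 3.5

Write $\kappa=\kappa_n$, and let $(a,b)$ attain (2). Put $X=U_b/R$, $X'=V_a/R$ and $c(w)=\mathrm{Cov}(X,X'\mid w)$. Since $|c|\le1$ and $\mathbb E|c|=\kappa$, the event $|c(w)|\ge\kappa/2$ has probability at least $\kappa/2$. Define
$$
\Delta(w)=R^{-1}\big|\mathbb E[\tilde s_a\mid w]-\bar s_{n,a}(w)\big|\le2 .
$$

Fix $w$ in that event. Let $w_{\zeta,v}$ be obtained by adding $\zeta/R$ to $\theta_b$ and $v/R$ to $y_a$. Put $f(\zeta,v)=\mathbb E[e^{\zeta X+vX'}\mid w]$. Then
$$
\bar s_{n,a}(w_{\zeta,v})/R=\partial_v\log f(\zeta,v).
$$
Changing $\zeta$ leaves the window fixed and tilts the forecast by $e^{\zeta X}$, with a normalizer $f_2\in\mathcal L$ that does not depend on $v$. Therefore
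$$
\mathbb E[\tilde s_a\mid w_{\zeta,v}]/R=N_v(\zeta)/f_2(\zeta)^J,
$$
where $N_v$ is entire and $|N_v(\zeta)|\le e^{J|\zeta|}$.

Set $\eta=\kappa/8$ and define
$$
f_0=f(\cdot,0),\qquad f_1=\frac{f(\cdot,\eta)}{f(0,\eta)},\qquad N=\int_0^\eta N_v\,dv-f_2^J\log f(0,\eta).
$$
Then $f_0,f_1\in\mathcal L$. Because $|\partial_v\log f|\le1$, we have $|G|\le2\eta\le\kappa$ for $G=\log(f_1/f_0)$, and $|N(\zeta)|\le e^{J|\zeta|}$.

The derivative of $c(w_{0,v})$ in $v$ is a third central moment, bounded in modulus by two. Hence
$$
|G'(0)|=\Big|\int_0^\eta c(w_{0,v})\,dv\Big|\ge\frac{\eta\kappa}4=\frac{\kappa^2}{32}.
$$
Lemma C.1 now gives
$$
\int_{-1}^1\!\int_0^\eta\Delta(w_{\zeta,v})\,dv\,d\zeta\ \ge\ \delta_0:=\exp(-CJ\kappa^{-4}). \tag{10}
$$

It remains to average over $w$. For a deterministic shift $z$ with $|z|^2\le2$, a change of measure in the Gaussian noise and the Cauchy–Schwarz inequality give
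$$
\mathbb E\,\Delta(w+z)\le e^{|z|^2/2}(\mathbb E\Delta^2)^{1/2}\le e\,(2\,\mathbb E\Delta)^{1/2}.
$$
The rectangle in (10) has area $\kappa/4$, so
$$
\frac\kappa2\,\delta_0\le\frac\kappa4\,e\,(2\,\mathbb E\Delta)^{1/2}.
$$
Thus $\mathbb E\Delta\ge\delta_0^2/4$, and enlarging $C$ finishes the proof. ∎

### C.3 Proof of Theorem 3.6

Extend the observations to all integer times, and let $\mathcal Y_k=\sigma(y_j:j\le-k)$. The noiseless past of a deterministic signal can determine its future. We first show that the noisy remote past carries no information in the limit.

**Lemma C.2.** *For every bounded measurable function $\chi$ of the signal path, $\mathbb E[\chi\mid\mathcal Y_k]\to\mathbb E\chi$ in $L^1$.*

*Proof.* Attach a label $(\sigma,i)$ to each scalar observation $y$ with signal $s$. Here $\sigma=\operatorname{sign}y$, and $i$ is Poisson with mean $(R+\sigma s)|y|$, drawn using fresh randomness. With $\varphi$ the standard normal density, the joint density of $(y,\sigma,i)$ given $s$ is
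$$
\Big[e^{-s^2/2}(R+\sigma s)^i\Big]\cdot\Big[\varphi(y)\,e^{-R|y|}\,\frac{|y|^i}{i!}\,\mathbf 1_{\{\sigma y>0\}}\Big].
$$
It factorizes, so the law of $y$ given $s$ and the label depends only on the label. Let $\mathcal C_k$ be generated by the labels at times $j\le-k$. Since the labelled observations are independent given the signal,
$$
\mathbb E[\chi\mid\mathcal Y_k\vee\mathcal C_k]=\mathbb E[\chi\mid\mathcal C_k].
$$

The vector of labels at one time has finite entropy, because $\mathbb Ei<\infty$. The labels are stationary functions on the product of a K-automorphism and an i.i.d. shift, which is again a K-automorphism. In such a system, every countable-valued process whose one-time marginal has finite entropy has trivial past tail (Rokhlin, 1967). Reverse martingale convergence gives $\mathbb E[\chi\mid\mathcal C_k]\to\mathbb E\chi$ in $L^1$. Conditioning on $\mathcal Y_k$ proves the lemma. ∎

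**The remote past does not improve the window estimate.** Let $g(v\mid s)$ be the likelihood of $y_{1-W:0}=v$, and put $\gamma(v)=\mathbb E[s_0\mid y_{1-W:0}=v]$. For $k\ge W$, Bayes' formula gives
$$
\mathbb E\big|\mathbb E[s_0\mid\mathcal Y_k,y_{1-W:0}]-\gamma(y_{1-W:0})\big|
=\int\mathbb E\big|\mathbb E[(s_0-\gamma(v))\,g(v\mid s)\mid\mathcal Y_k]\big|\,dv .
$$
The integrand tends to zero by Lemma C.2. It is dominated by the integrable function $2R\sqrt m\,\mathbb Eg(v\mid s)$. Since the signal is bounded, it follows that
$$
\mathcal E_k^*:=\mathbb E\big|s_0-\mathbb E[s_0\mid\mathcal Y_k,y_{1-W:0}]\big|^2\longrightarrow\mathcal E_W. \tag{11}
$$

**Small covariances make intermediate data useless.** Suppose $\kappa_n\to0$ along a subsequence, and fix $k>W$. Let $\xi=y_{n-k+1:n-W}$, and let $\xi'$ collect the other observations up to time $n$. The entries of $\nabla_\xi\bar s_n$ are covariances appearing in (2), so $\mathbb E|\nabla_\xi\bar s_n|\to0$.

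Given $\xi'$, the vector $\xi$ is a bounded vector plus independent standard Gaussian noise. On any fixed cube $\mathcal Q$, its conditional density therefore lies between a positive constant and one, uniformly in $n$ and $\xi'$. Let $u_n(\xi')$ be the Lebesgue average of $\bar s_n$ over $\xi\in\mathcal Q$. The $L^1$ Poincaré inequality on the cube gives
$$
\mathbb E|\bar s_n-u_n|\le C_{\mathcal Q}\,\mathbb E|\nabla_\xi\bar s_n|+2R\sqrt m\;\mathbb P(\xi\notin\mathcal Q).
$$
The last term can be made arbitrarily small, uniformly in $n$.

Both $\bar s_n$ and $u_n$ are bounded, and $\mathbb E[s_n\mid\xi']$ is the best $L^2$ approximation of $\bar s_n$ by a function of $\xi'$. Hence $\mathbb E|\bar s_n-\mathbb E[s_n\mid\xi']|^2\to0$ along the subsequence. By stationarity,
$$
\mathcal E_k^*\le\mathbb E\big|s_n-\mathbb E[s_n\mid\xi']\big|^2=\mathcal E_n+o(1).
$$
Letting $n\to\infty$ and then using (11) gives $\mathcal E_W\le\lim_n\mathcal E_n$, contrary to the hypothesis. ∎

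### C.4 Proof of Corollary 3.8

Write $\beta=\beta_n$. For one copy, let $\mathcal I$ denote the inputs of the update. The functions $\mathbb E[\phi(\mathcal I)\mid w]$ with $|\phi|\le1$ form a convex subset of $L^1$. By Theorem 3.5, this set is at distance at least $\beta$ from $\bar s_{n,a}/R$. The Hahn–Banach theorem gives a function $\chi(w)$ with $|\chi|\le1$ and
$$
\mathbb E[\chi\,\bar s_{n,a}/R]\ge\tau+\beta,\qquad \tau:=\sup_{|\phi|\le1}\mathbb E[\chi\phi]=\mathbb E\big|\mathbb E[\chi\mid\mathcal I]\big|.
$$

For data $(w^i)$ and a state $(x^i)$ of the product model, consider
$$
S=\frac1p\sum_{i=1}^p\chi(w^i)\,h(x^i)/R .
$$
If the state is drawn from the filtering distribution, the summands are i.i.d. with mean at least $\tau+\beta$. Hoeffding's inequality gives
$$
\mathbb P(S\le\tau+\beta/2)\le e^{-p\beta^2/8}.
$$

Now let the state be the output of the update. Given all inputs and the output, the $w^i$ are independent with laws $\mathrm{Law}(w^i\mid\mathcal I^i)$. The conditional mean of $S$ is thus at most $p^{-1}\sum_i|\mathbb E[\chi(w^i)\mid\mathcal I^i]|$, an i.i.d. average with mean $\tau$. Two applications of Hoeffding's inequality, each with deviation $\beta/4$, give
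$$
\mathbb P(S>\tau+\beta/2)\le2e^{-p\beta^2/32}.
$$

The two joint laws of data and state are therefore at total variation distance at least $1-3e^{-p\beta^2/32}$. They have the same data marginal, so this distance equals the expected distance between their conditional laws. ∎
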